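\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\boldeta}{\boldsymbol{\eta}}
\newcommand{\boldlambda}{\boldsymbol{\lambda}}
\newcommand{\lambdabar}{\overline{\lambda}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rfix}{\rho_{\mathrm{fix}}}
\newcommand{\robs}{\rho_{\mathrm{obs}}}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}

\begin{document}

\title{A Cube-Root Law for Tolls with Parallel Exponential Servers
and Unknown Delay Sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Pigouvian toll at a congested server depends on the average delay
sensitivity of its customers, whereas the response of traffic to prices
reveals only the sensitivity of marginal customers. We study the welfare lost
through this gap for $N$ parallel $M/M/1$ queues, when the service rates and
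the (inelastic) total demand are known but the distribution of sensitivities
is not. Without tolls, the sensitivity-weighted delay can approach $N$ times
its minimum. We construct a single vector of loads which, when enforced by
prices, is within a factor $(N/4)^{1/3}+10$ of optimal for every distribution.
We show that no scheme which posts admission prices and observes equilibrium
loads can guarantee a factor below $(N/4)^{1/3}$ on all such systems, however
many prices it tries. If sensitivities are known to differ by a factor of at
most $R$, the best worst-case factor is $\Theta(\min\{N,R\}^{1/3})$. For
identical servers, observation does help: the best fixed loads lose a factor
$\frac12\ln N+O(1)$ in the worst case, while finitely many price experiments
achieve $2+\epsilon$, and the constant $2$ cannot be lowered uniformly in $N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

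We consider an operator who runs several servers in parallel and charges an
admission price at each. Customers weigh price against delay, and they differ
in their {\bf delay sensitivity}, the amount they would pay to save a unit of
time. The operator wants to minimize the {\bf social cost}, which is the total
delay weighted by sensitivity. Tiers of a computing service and tolled lanes
on a highway are typical examples.

Bodas, Ganesh and Manjunath~\cite{BGM} showed that prices suffice for this
purpose. An optimal allocation sends more sensitive customers to servers with
smaller delays. It becomes an equilibrium when each server charges its
{\bf Pigouvian toll}, the cost that one more arrival imposes on the customers
already there. To compute these tolls, the operator needs the distribution of
sensitivities, which we call the {\bf population}.

What the operator can readily measure is traffic. It can post prices, wait for
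an equilibrium, record the load at each server, and try again. This reveals the
sensitivity of a customer who is indifferent between two servers. It says
little about customers who would never switch, and they may account for most of
the social cost. Two questions arise. Is there one way of loading the servers
that is reasonably good for \emph{every} population? And how much better can
the operator do by experimenting with prices?

We answer both questions for $M/M/1$ queues with known service rates and a
known, fixed total arrival rate. With $N$ servers, charging nothing can lose a
factor arbitrarily close to $N$, and so can tolls that minimize the unweighted
mean delay. Our main result is that an explicit load vector loses at most a
factor $(N/4)^{1/3}+10$, simultaneously for all populations. Moreover, no amount
of experimentation guarantees less than $(N/4)^{1/3}$ for all choices of rates.
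Thus the worst-case loss is determined up to an additive constant, and
experiments improve it by no more than that constant. If the operator knows a
bound $R$ on the ratio of the largest to the smallest sensitivity, the same
law holds up to constant factors, with $\min\{N,R\}$ in place of $N$.

Our second contribution concerns identical servers, for which the two questions
have different answers. Fixed loads lose a factor $\frac12\ln N+O(1)$ in the
worst case. An operator who experiments can get within a factor $2+\epsilon$
for any $N$ and any traffic level, and in heavy traffic cannot guarantee less
than $2N/(N+1)$.

The rest of this section reviews earlier work. Section~\ref{sec:model} gives
the model and the results, Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:conclusion} discusses limitations and open problems.

\subsection{Related Work}

Our model is that of~\cite{BGM}, specialized to exponential servers. That paper
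asks in closing whether prices can attain or approximate the optimum when
sensitivities cannot be elicited. Our results settle this for $M/M/1$ queues
and an operator who observes equilibrium loads. Bodas and
Manjunath~\cite{BM16} propose estimating the population of a two-server system
by varying prices and measuring arrival rates; our lower bounds limit every
method of this kind. The observation that prices respond to the marginal
customer's valuation of quality, while welfare depends on the average
customer's, is due to Spence~\cite{Spence}. With finitely many drivers who
report their values of time, a Vickrey--Clarke--Groves mechanism avoids the
difficulty~\cite{Heller}. We allow only posted prices.

For identical customers, optimal and equilibrium routing to parallel queues
were compared by Bell and Stidham~\cite{Bell}. With exponential servers the
optimum follows a classical square-root rule, which is an ingredient of our
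construction. Haviv and Roughgarden~\cite{Haviv} and Wu and
Starobinski~\cite{Wu} showed that the worst-case price of anarchy is then
exactly $N$. This bound extends to heterogeneous customers, as we note below.
We know of no earlier guarantee of smaller order that holds without information
about the population.

Tolls that enforce a desired flow for a \emph{known} heterogeneous population
are constructed in~\cite{Cole,Fleischer,Yang}. Brown and Marden~\cite{Brown}
and Ferguson, Brown and Marden~\cite{Ferguson} design tolls for \emph{unknown}
sensitivities. Their objective is unweighted delay, so the optimal flow does
not depend on the population, and the difficulty lies in enforcing it. Bhaskar
\emph{et al.}~\cite{Bhaskar} introduced the model of posting tolls and
observing equilibrium flows, and used it to enforce a given target flow when
delay functions are unknown; see also~\cite{Roth}. We use the same kind of
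query, but our difficulty is that the right target is unknown.

Finally, the idea of approximating many objectives at once by controlling the
partial sums of a sorted vector is that of approximate majorization; see Goel
and Meyerson~\cite{Goel} and Chakrabarty and Swamy~\cite{Chakrabarty}. For
minimization problems, those works treat convex objectives, which put the most
weight on the largest costs. Our social cost puts the most weight on the
\emph{smallest} delays. We borrow the reduction to partial sums and its
classical dual form~\cite{HLP}, which appear as Lemma~\ref{lem:criterion}.

\section{Model and Results}
\label{sec:model}

A \emph{system} consists of $N$ servers with rates $\mu_1\ge\dots\ge\mu_N>0$
and a total arrival rate $\eta$, where $0<\eta<\sum_j\mu_j$. A \emph{load
vector} $x$ satisfies $0\le x_j<\mu_j$ and $\sum_jx_j=\eta$. Server $j$ is
\emph{used} if $x_j>0$. Its \emph{slack} is $s_j=\mu_j-x_j$, and its delay is
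$D_j(x_j)=1/s_j$, the mean sojourn time in an $M/M/1$ queue. All load vectors
have the same total slack,
\[
S=\sum_js_j=\sum_j\mu_j-\eta .
\]

A \emph{population} is a Borel measure $\boldeta$ of total mass $\eta$ with
compact support in $(0,\infty)$. We write $\beta_{\min}$ and $\beta_{\max}$ for
the extreme points of the support, and call $\beta_{\max}/\beta_{\min}$ the
\emph{spread}. An \emph{allocation} is a decomposition
$\boldeta=\boldlambda_1+\dots+\boldlambda_N$ into non-negative measures whose
masses form a load vector $x$. Its social cost is $\sum_j\lambdabar_j/s_j$,
where $\lambdabar_j=\int\beta\,d\boldlambda_j(\beta)$. Given prices
$c\in[0,\infty)^N$, the allocation is a \emph{Wardrop equilibrium} if
\begin{equation}\label{eq:wardrop}
c_j+\beta/s_j\le c_k+\beta/s_k
\quad\text{for all $j,k$ and all }\beta\in\mathrm{supp}(\boldlambda_j).
\end{equation}
We use three facts from~\cite[Lemmas 1 and 2, Theorem 1]{BGM}. The minimum
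social cost, denoted $\OPT$, is attained. An equilibrium exists for every $c$.
Every optimal allocation is an equilibrium for its own Pigouvian tolls,
\begin{equation}\label{eq:pigou}
c_j=\lambdabar_jD_j'(x_j)=\lambdabar_j/s_j^2 .
\end{equation}

It is convenient to rank customers by sensitivity. Let $\beta(u)$, $0<u<\eta$,
be the non-increasing function whose distribution under Lebesgue measure is
$\boldeta$. Let $d_x(u)$ be the non-decreasing step function on $(0,\eta)$
which has, for each $j$, a step of length $x_j$ at level $1/s_j$. By the
rearrangement inequality, the least social cost of an allocation with loads $x$
is
\[
C(x)=\int_0^\eta\beta(u)\,d_x(u)\,du ,
\]
and so $\OPT=\min_xC(x)$.

A \emph{pricing scheme} knows the system but not the population. It posts
price vectors one after another and observes the exact equilibrium loads for
each. It may be adaptive and randomized. After finitely many experiments, whose
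number is not restricted, it selects a final price vector. Its cost is the
expected social cost of the resulting equilibrium. Our first result says that
such a scheme can steer the system towards any loads it chooses, and that
customers then sort themselves efficiently.

\begin{lemma}\label{lem:prices}
(a) Fix a population. All equilibria for the prices $c$ have the same load
vector $x(c)$, and have social cost $C(x(c))$. The map $c\mapsto x(c)$ is
continuous, and every load vector is in its range.

(b) For every load vector $x$ and every $\epsilon>0$, there is a pricing scheme
whose cost is at most $(1+\epsilon)C(x)$ for every population.
\end{lemma}

Fix a system and a bound $R\in[1,\infty]$ on the spread. Let $\rfix$ be the
infimum of those $\rho$ for which a single load vector satisfies
$C(x)\le\rho\,\OPT$ for all populations of spread at most $R$. Let $\robs$ be
the infimum of those $\rho$ for which a pricing scheme has cost at most
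$\rho\,\OPT$ for all such populations. Lemma~\ref{lem:prices} shows that
$\robs\le\rfix$. We write $\rfix(N,R)$ and $\robs(N,R)$ for the suprema of
these quantities over systems with at most $N$ servers.

As a benchmark, suppose all prices are zero. Then the used servers have a
common slack, which is the largest slack and hence at least $S/N$. No
allocation gives anyone a delay below $1/S$, so the loss is at most a factor
$N$. This is tight. Take identical servers of unit rate with $S<1$, and make a
mass $1-S$ of customers extremely sensitive. The optimum gives them a delay
close to $1/S$, whereas equal loads give them $N/S$. Equal loads also minimize
the mean delay here, so tolls designed for that objective do no better.

The remedy is to keep some slack in reserve at the fast servers. Given
\emph{reserves} $0\le r_j\le\mu_j$ with $\sum_jr_j<S$, define a load vector by
\begin{equation}\label{eq:reserve}
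s_j=\max\bigl\{r_j,\ \min\{\mu_j,\,a\sqrt{\mu_j}\}\bigr\},
\end{equation}
where $a>0$ is chosen so that $\sum_js_j=S$. Such an $a$ exists by continuity.
With zero reserves, \eqref{eq:reserve} is the square-root rule that minimizes
mean delay. We can now state our main result.

\begin{theorem}\label{thm:upper}
For any system with $N$ servers, let $\rho=(N/4)^{1/3}+10$ and
\[
r_j=\frac1\rho\min\Bigl\{\mu_j,\frac Sj\Bigr\},\qquad j=1,\dots,N .
\]
Then $\sum_jr_j<S$, and the load vector $x$ given by \eqref{eq:reserve}
satisfies $C(x)\le\rho\,\OPT$ for every population.
\end{theorem}

These loads ignore the population altogether, so one might expect experiments
to improve on them substantially. In the worst case, they do not.

\begin{theorem}\label{thm:lower}
Let $N\ge5$ and $\rho<(N/4)^{1/3}$. There is a system with $N$ servers, and
there are two populations, each with at most two sensitivity values, such that:
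\begin{itemize}
\item[(i)] the populations have the same equilibrium loads $x(c)$ for every $c$;
\item[(ii)] every random load vector $x$ has $\mathbb E\,C(x)>\rho\,\OPT$ for
at least one of them.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
For every $N\ge1$,
\[
(N/4)^{1/3}\le\robs(N,\infty)\le\rfix(N,\infty)\le(N/4)^{1/3}+10 .
\]
\end{corollary}

The origin of the cube root can be described informally. Take one server of
rate $1$ and many of rate about $1/N$, and let the demand be $1-\sigma$. A few
very sensitive customers may be hidden at the fast server. To lose no more than
a factor $\rho$ on them, the operator must keep a slack of about $1/\rho$
there. This diverts a mass $1/\rho-\sigma$ to servers with delay about $N$. If
customers are in fact all alike, the fast server alone could have served them
at a cost of about $1/\sigma$. The loss is then about
$N\sigma(1/\rho-\sigma)$, which equals $N/(4\rho^2)$ at $\sigma=1/(2\rho)$. The
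two losses balance when $\rho^3=N/4$.

The hidden customers in this example have extreme sensitivities. The next
result shows what is gained by knowing a bound on the spread.

\begin{theorem}\label{thm:spread}
For every $N\ge1$ and $2\le R<\infty$,
\[
\tfrac1{16}\lfloor\min\{N,R\}\rfloor^{1/3}\le\robs(N,R)\le\rfix(N,R)
\le\max\bigl\{20,\ 12\lceil\log_2R\rceil,\ 3R^{1/3}\bigr\}.
\]
Together with Theorem~\ref{thm:upper}, this shows that $\robs(N,R)$ and
$\rfix(N,R)$ are both $\Theta(\min\{N,R\}^{1/3})$, with absolute constants.
\end{theorem}

The lower bounds above use servers of very different speeds. When the servers
are identical, the losses are much smaller, and experiments change their order
of growth. Write $H_N=\sum_{j\le N}1/j$.

\begin{theorem}\label{thm:identical}
Consider a system with $\mu_1=\dots=\mu_N=1$, and let $R=\infty$.

(a) $\rfix\le2+\frac12H_N$. If $S<1$, then
$\rfix\ge(1-S)\sum_{j=1}^N\frac1{2j-1}$.

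(b) $\robs\le2$. If $S<1$, then $\robs\ge\frac{2N}{N+1}$.
\end{theorem}

In particular, even with two identical servers, equilibrium loads do not in
general determine optimal tolls. The scheme behind part (b) reads the
sensitivities of marginal customers from price differences. It sets the slack
of each server, other than the least congested one, according to the most
sensitive customer who could be using it.

\section{Proofs}
\label{sec:proofs}

Let $B_x(q)=\int_0^qd_x(u)\,du$ be the total delay of the best-served mass $q$
of customers. Writing $\beta(u)=\int_0^\infty\mathbf 1\{\beta(u)>b\}\,db$ gives
\begin{equation}\label{eq:layer}
C(x)=\int_0^\infty B_x\bigl(\boldeta((b,\infty))\bigr)\,db .
\end{equation}
Hence, if $B_x\le\rho B_{x'}$ on $[0,\eta]$, then $C(x)\le\rho\,C(x')$ for every
population. Throughout, $s'$ denotes the slack vector of $x'$, and
$y_+=\max\{y,0\}$.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:prices}]
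(a) Suppose that, in an equilibrium, sensitivity $\beta$ uses server $j$ and
sensitivity $\beta'>\beta$ uses server $k$. Adding their inequalities
\eqref{eq:wardrop} gives $1/s_k\le1/s_j$. Thus delays are ordered oppositely to
sensitivities, and the social cost is $C(x)$.

Let $\boldlambda,\boldlambda'$ be equilibria for $c,c'$, with loads $x,x'$.
Under $\boldlambda$, each customer minimizes $D_j(x_j)+c_j/\beta$, so
\[
\sum_j\int\bigl(D_j(x_j)+c_j/\beta\bigr)\,
d(\boldlambda_j-\boldlambda'_j)(\beta)\le0 .
\]
Adding the same inequality with the roles reversed, and using
$D_j'\ge\mu_1^{-2}$, we get
\[
\frac{\|x-x'\|_2^2}{\mu_1^2}
\le\sum_j\bigl(D_j(x_j)-D_j(x_j')\bigr)(x_j-x_j')
\le\frac{2\eta\|c-c'\|_\infty}{\beta_{\min}} .
\]
This proves uniqueness and continuity.

Given a load vector $x$, relabel its used servers so that their delays satisfy
$d_1\le\dots\le d_n$, and let $q_j=x_1+\dots+x_j$. Set $c_n=0$ and, for $j<n$,
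\begin{equation}\label{eq:prices}
c_j-c_{j+1}=b_j(d_{j+1}-d_j),\qquad
\text{with any }b_j\in[\beta(q_j+),\beta(q_j-)] .
\end{equation}
Give unused servers prohibitive prices. Moving from server $i$ to $i+1$ changes
the cost of a customer of sensitivity $\beta$ by $(\beta-b_i)(d_{i+1}-d_i)$. For
ranks in $(q_{j-1},q_j)$, this is non-positive when $i<j$ and non-negative when
$i\ge j$. So these customers are content at server $j$, and $x(c)=x$.

(b) The scheme runs through the rational price vectors and stops when
$B_{x(c)}\le(1+\epsilon)B_x$ on $[0,\eta]$. By (a), it suffices to show that
$B_{x'}\le(1+\epsilon)B_x$ for all $x'$ near $x$. Let $j$ have the least delay
among the servers used by $x$. For $q\le x_j/2$ and $x'$ near $x$, we have
$B_{x'}(q)\le q/s_j'$, while $B_x(q)=q/s_j$. For $q\ge x_j/2$, the function
$B_x$ is bounded away from zero, and $B_{x'}\to B_x$ uniformly as $x'\to x$.
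\end{IEEEproof}

The upper bounds in Theorems~\ref{thm:upper} and~\ref{thm:spread} rest on two
lemmas. The first reduces the comparison of two load vectors to a sum over
servers. For load vectors $x,x'$ and numbers $\rho,t>0$, define
\[
\Delta_j(t)=x_j\Bigl(1-\frac t{s_j}\Bigr)_+
-x_j'\Bigl(1-\frac{\rho t}{s_j'}\Bigr)_+ .
\]

\begin{lemma}\label{lem:criterion}
Suppose $\sum_j\Delta_j(t)\ge0$ whenever $t$ is the slack under $x$ of a server
used by $x$. Then $C(x)\le\rho\,C(x')$ for every population.
\end{lemma}

\begin{IEEEproof}
Fix $q\in(0,\eta)$ and let $t=1/d_x(q)$. The function $1-t\,d_x(u)$ is
non-negative for $u<q$ and non-positive for $u>q$. Therefore
\[
q-tB_x(q)=\int_0^\eta\bigl(1-t\,d_x(u)\bigr)_+du
\ge\int_0^\eta\bigl(1-\rho t\,d_{x'}(u)\bigr)_+du\ge q-\rho tB_{x'}(q),
\]
where the first inequality is the hypothesis. So $B_x\le\rho B_{x'}$, and
\eqref{eq:layer} applies.
\end{IEEEproof}

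The second lemma shows that $\Delta_j$ can be negative only where a reserve is
large compared with $\sqrt{t\mu_j}$. It also quantifies the surplus at the other
servers.

\begin{lemma}\label{lem:server}
Let $\rho\ge10$, and let $x$ be given by \eqref{eq:reserve} with reserves
$r_j\le\mu_j/\rho$. Let $x'$ be a load vector with $s_j'\le\rho r_j$ whenever
$x_j'>0$. Let $t$ be the slack under $x$ of a server used by $x$, and put
\[
z_j=4(\rho-2)\,t\mu_j/s_j^2 .
\]
Then, for every $j$:
\begin{itemize}
\item[(i)] if $z_j<5$, then $s_j=r_j$;
\item[(ii)] $\Delta_j(t)\ge-s_j(1-z_j)_+$;
\item[(iii)] if $z_j\ge5$, then $\Delta_j(t)\ge w\bigl(s_j-(1+w/4)t\bigr)$ for
all $w\in[0,1]$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
A used server $k$ has $a\sqrt{\mu_k}\le s_k<\mu_k$, and hence $s_k>a^2$. So
$t>a^2$. Fix $j$, drop it from the notation, and let $m=t\mu/s^2$. If $s\ne r$,
then $s\le a\sqrt\mu$, so $m\ge1$ and $z\ge4(\rho-2)>5$. This proves (i). It
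also shows that $m<1$ implies $s=r\le\mu/\rho$.

If $s\le t$, both terms of $\Delta$ vanish, because $x'=0$ or
$s'\le\rho s\le\rho t$. Then (ii) and (iii) are trivial, so assume $s>t$. Put
$u=t$ if the second term of $\Delta$ vanishes, and $u=s'/\rho$ otherwise. In
both cases $t\le u\le s$, and that term equals $(\mu-\rho u)(1-t/u)$. Expanding,
\begin{equation}\label{eq:delta}
\Delta=m\Bigl(\frac{s^2}u-s\Bigr)+\rho(u-t)-(s-t).
\end{equation}

Suppose first that $m\ge1$. Replacing $m$ by $1$ in \eqref{eq:delta} gives
\[
\Delta\ge\frac{(s-u)^2}u+(\rho-1)(u-t)\ge0,
\]
which proves (ii). Since $(s-u)^2/u\ge w(s-u)-w^2u/4$, we also have
\[
\Delta\ge w\bigl(s-(1+w/4)t\bigr)+(\rho-1-w-w^2/4)(u-t),
\]
which proves (iii).

Suppose next that $m<1$. Then $\rho t\le t\mu/s=ms$. As
$ms^2/u+\rho u\ge2s\sqrt{\rho m}$, equation \eqref{eq:delta} gives
\[
\Delta\ge s\bigl(2\sqrt{\rho m}-2m-1\bigr)=s\bigl(\phi(z)-1\bigr),
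\qquad \phi(z)=\sqrt{(1+2\theta)z}-\frac{\theta z}2,
\]
where $\theta=1/(\rho-2)\le1/8$ and $z=4m/\theta$. The function $\phi$ is
concave and increasing on $[0,4/\theta]$, with $\phi(0)=0$. We have
$\phi(1)\ge1$ because $1+2\theta\ge(1+\theta/2)^2$, and $\phi(5)\ge2$ because
$5+10\theta\ge(2+5\theta/2)^2$. Thus $\phi(z)\ge\min\{z,1\}$, which proves (ii).
If $z\ge5$, then $\Delta\ge s$, which proves (iii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Let $\kappa=(N/4)^{1/3}$, so that $\rho=\kappa+10$. From
$\ln\kappa\le\ln6+\kappa/6-1$ we get
\begin{equation}\label{eq:log}
2+2\ln N=2+2\ln4+6\ln\kappa\le\kappa+9.53 .
\end{equation}
In particular, $\sum_jr_j\le S(1+\ln N)/\rho<S$.

Fix a population, and let $x'$ minimize $C$. We may assume that
$s_1'\ge\dots\ge s_N'$. Indeed, if $i<j$ and $s_i'<s_j'$, then exchanging these
two slacks gives another load vector. The exchange moves a mass
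$\mu_i-\mu_j\ge0$ from the delay $1/s_i'$ to the smaller delay $1/s_j'$, so it
does not increase $C$. Consequently $s_j'\le\min\{\mu_j,S/j\}=\rho r_j$, and
Lemma~\ref{lem:server} applies.

Let $t$ be the slack of a server used by $x$. By Lemma~\ref{lem:criterion}, it
suffices to show that $\sum_j\Delta_j(t)\ge0$. Define
\[
Q=\{j:z_j<5\},\qquad y=4\rho^2(\rho-2)\,t/S .
\]
For $j\in Q$ we have $s_j^2=r_j^2\le\mu_jS/(j\rho^2)$, and so $z_j\ge jy$. If
$y\ge1$, then every $z_j$ is at least $1$, and every $\Delta_j(t)$ is
non-negative by Lemma~\ref{lem:server}(ii).

Now let $y<1$. Every $j\in Q$ satisfies $j\le\min\{N,5/y\}$ and
$s_j\le S/(j\rho)$. Hence
\[
h:=\frac1S\sum_{j\in Q}s_j\le\frac{1+\ln\min\{N,5/y\}}\rho .
\]
Also,
\[
\frac{Nt}S=\frac{\kappa^3y}{\rho^2(\rho-2)}\le\frac{\kappa^2y}{\rho^2} .
\]
Put $w=1-y$. Applying Lemma~\ref{lem:server}(ii) on $Q$ and
Lemma~\ref{lem:server}(iii) off $Q$, we obtain
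\[
\sum_j\Delta_j(t)\ge-whS+w\bigl((1-h)S-(1+w/4)Nt\bigr)
\ge wS\Bigl(1-2h-\frac{\kappa^2}{\rho^2}\cdot\frac{y(5-y)}4\Bigr).
\]
Since $y(5-y)/4\le\sqrt y$ on $[0,1]$, it remains to check that
\[
f(y):=2+2\ln\min\{N,5/y\}+\frac{\kappa^2}\rho\sqrt y\le\rho
\qquad\text{for }0<y\le1 .
\]
The function $f$ is increasing for $y\le5/N$, and is a convex function of
$\ln y$ for $y\ge5/N$. So we need only check $y=1$ and $y=5/N$. We have
$f(1)\le2+2\ln5+\kappa<\rho$. By \eqref{eq:log} and the inequality
$\kappa+10\ge2\sqrt{10\kappa}$,
\[
f(5/N)\le\kappa+9.53+\frac{\sqrt{5\kappa}}{2(\kappa+10)}
\le\kappa+9.53+0.18<\rho .
\]
This completes the proof.
\end{IEEEproof}

Our lower bounds on $\robs$ all use the same pair of populations, in systems
with $\mu_1=1$ and $S<1$. In population $\mathsf A$, everyone has sensitivity
$1$. In population $\mathsf B$, a mass $1-S$ has sensitivity $M>1$, and the rest
have sensitivity $1$.

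\begin{lemma}\label{lem:hidden}
Suppose that, under every load vector, some server with the largest slack has
load at least $1-S$. Then $\mathsf A$ and $\mathsf B$ have the same equilibrium
loads $x(c)$ for every $c$. Hence the final load vector of any pricing scheme
has the same distribution under both.
\end{lemma}

\begin{IEEEproof}
Take an equilibrium for $\mathsf A$, and let $j$ be a server as in the
hypothesis. Raise the sensitivity of a mass $1-S$ of its customers to $M$. Their
cost at server $k$ is $(c_k+1/s_k)+(M-1)/s_k$, and both terms are minimized at
$k=j$. We thus have an equilibrium for $\mathsf B$ with the same loads, and
equilibrium loads are unique by Lemma~\ref{lem:prices}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}]
For parameters satisfying $0<S/N<\sigma\le v<S<1$, consider the system
\begin{equation}\label{eq:instance}
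\mu_1=1,\qquad\mu_2=\dots=\mu_N=\frac{S-\sigma}{N-1},\qquad\eta=1-\sigma .
\end{equation}
Its total slack is $S$. Every load vector has $\mu_2<\sigma\le s_1<S$. So
server $1$ has the largest slack and a load above $1-S$, and
Lemma~\ref{lem:hidden} gives (i).

Let $x$ be a random load vector, and let $\bar s=\mathbb E\,s_1$. The slow
servers carry a total load $s_1-\sigma$, at delays of at least $1/\mu_2$.
Sending everyone to server $1$ shows that
$\OPT_{\mathsf A}\le(1-\sigma)/\sigma$. Therefore
\begin{equation}\label{eq:ratioA}
\frac{\mathbb E\,C_{\mathsf A}(x)}{\OPT_{\mathsf A}}
\ge\frac{(N-1)\,\sigma(\bar s-\sigma)}{(1-\sigma)(S-\sigma)} .
\end{equation}
For $\mathsf B$, we apply Jensen's inequality to $1/s_1$, and we bound the
optimum by giving server $1$ slack $v$ and loading the others equally:
\begin{equation}\label{eq:ratioB}
\mathbb E\,C_{\mathsf B}(x)\ge\frac{M(1-S)}{\bar s},\qquad
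\OPT_{\mathsf B}\le\frac{M(1-S)}v+\frac{S-v}v+\frac{(N-1)(v-\sigma)}{S-v}.
\end{equation}

Let $\kappa=(N/4)^{1/3}>1$ and $\sigma=1/(2\kappa)$, so that
$\sigma N=2\kappa^2>1$. Choose $v$ and $S$ with
$\max\{\sigma,\rho/\kappa\}<v<S<1$. If $\bar s\ge1/\kappa$, the ratio in
\eqref{eq:ratioA} is at least
\[
\frac{(N-1)\sigma^2}{(1-\sigma)^2}=\frac{4\kappa^3-1}{(2\kappa-1)^2}
\ge\kappa>\rho .
\]
If $\bar s<1/\kappa$, then \eqref{eq:ratioB} bounds the ratio for $\mathsf B$
below by a quantity that does not depend on $x$ and tends to $\kappa v>\rho$ as
$M\to\infty$. Taking $M$ large proves (ii).

The corollary follows from this, Lemma~\ref{lem:prices} and
Theorem~\ref{thm:upper}. Its lower bound is trivial for $N\le4$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:spread}]
For the lower bound, let $n=\lfloor\min\{N,R\}\rfloor$. We may assume $n\ge3$.
Use the system \eqref{eq:instance} with $n$ servers, $S=1/2$, $v=1/4$,
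$\sigma=n^{-1/3}/4$ and $M=R$. If $\bar s\ge2\sigma$, the ratio in
\eqref{eq:ratioA} is at least $2(n-1)\sigma^2\ge n^{1/3}/16$. Otherwise,
\eqref{eq:ratioB} gives $\mathbb E\,C_{\mathsf B}(x)\ge Rn^{1/3}$ and
$\OPT_{\mathsf B}\le2R+n\le3R$. The bound follows from Lemma~\ref{lem:hidden}.

For the upper bound, put $L=\lceil\log_2R\rceil$ and
$\rho=\max\{10,\,6L,\,\frac32R^{1/3}\}$. Then
\begin{equation}\label{eq:rhoR}
4\rho^2(\rho-2)\ge3.2\rho^3\ge10R .
\end{equation}
We construct a load vector that is within a factor $2\rho$ of optimal. Scaling
all sensitivities does not change $C(x)/\OPT$, so we may assume that they lie in
$[1,R]$.

We first reduce the problem to $L$ competitors. Let
\[
C_q(x)=B_x(\eta)+(R-1)B_x(q),\qquad V(q)=\min_xC_q(x).
\]
Here $C_q$ is the cost for the population with mass $q$ at $R$ and the rest at
$1$. By \eqref{eq:layer}, the cost function of any population in $[1,R]$ is an
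average of the functions $C_q$. So it suffices to find $x$ with
$C_q(x)\le2\rho V(q)$ for all $q$.

The function $V$ is non-decreasing, and $V(\eta)=RV(0)$. It is continuous,
since the minimum may be restricted to the compact set
$\{x:B_x(\eta)\le RV(0)\}$. For $i=1,\dots,L$, let $q_i$ be the largest $q$ with
$V(q)\le2^iV(0)$, and let $x^i$ minimize $C_{q_i}$. Note that $q_L=\eta$. Given
$q$, the least $i$ with $q\le q_i$ satisfies
\[
C_q(x^i)\le V(q_i)\le2^iV(0)\le2V(q).
\]
It is therefore enough to find $x$ such that $C(x)\le\rho\,C(x^i)$ for every $i$
and every population.

Let $U_i$ be the set of servers used by $x^i$, and put
\[
t_i=\min_{j\in U_i}s^i_j,\qquad S_i=\sum_{j\in U_i}s^i_j .
\]
An optimal allocation with loads $x^i$ is an equilibrium for its Pigouvian
tolls \eqref{eq:pigou}, and these satisfy $0\le c_j\le Rx^i_j/(s^i_j)^2$. Apply
\eqref{eq:wardrop} to a customer whose delay is $1/t_i$, and divide by that
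customer's sensitivity, which is at least $1$. This gives, for every $j$,
\begin{equation}\label{eq:slackbound}
\frac1{t_i}\le c_j+\frac1{s^i_j}\le\frac{R\mu_j}{(s^i_j)^2} .
\end{equation}

Now define $x$ by \eqref{eq:reserve}, with reserves
\[
r_j=\frac1\rho\max\{s^i_j:\ 1\le i\le L,\ j\in U_i\},
\]
where an empty maximum is zero. Then $r_j\le\mu_j/\rho$ and
$\sum_jr_j\le LS/\rho<S$. Lemma~\ref{lem:server} applies when $x'$ is any of
$x^1,\dots,x^L$. Fix such an $x'$, let $t$ be the slack of a server used by $x$,
and let $Q=\{j:z_j<5\}$. We must show that $\sum_j\Delta_j(t)\ge0$. All terms
outside $Q$ are non-negative, so assume $Q\ne\emptyset$.

Let $I=\{i:t_i\ge2t\}$. If $j\in Q$, then $s_j=s^i_j/\rho$ for some $i$ with
$j\in U_i$. By \eqref{eq:slackbound} and \eqref{eq:rhoR},
\[
5>z_j\ge\frac{4\rho^2(\rho-2)\,t}{Rt_i}\ge\frac{10t}{t_i},
\]
so $i\in I$. Choose $k\in I$ with $S_k$ largest. Then
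\[
\sum_{j\in Q}s_j\le\frac{LS_k}\rho\le\frac{S_k}6,\qquad
|U_k|\,t\le\frac{S_k}2,\qquad\sum_{j\in U_k}s_j\ge S_k .
\]
The last inequality holds because $x^k$ puts the whole load $\eta$ on $U_k$,
while $x$ puts at most $\eta$ there. Applying Lemma~\ref{lem:server}(iii) with
$w=1$ on $U_k\setminus Q$, and Lemma~\ref{lem:server}(ii) elsewhere, we get
\[
\sum_j\Delta_j(t)\ge\sum_{j\in U_k}s_j-2\sum_{j\in Q}s_j-\frac54|U_k|\,t
\ge\Bigl(1-\frac13-\frac58\Bigr)S_k>0 .
\]
Lemma~\ref{lem:criterion} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:identical}]
Let $\hat S=\min\{1,S\}$. With unit rates, $1/s_j'-1=x_j'/s_j'$. Hence every
load vector $x'$ satisfies $\int_0^\eta(d_{x'}(u)-1)^{-1}du\le S$. By the
Cauchy--Schwarz inequality, for every bounded measurable $f\ge0$,
\begin{equation}\label{eq:cs}
\int_0^\eta f(u)\,d_{x'}(u)\,du\ge\int_0^\eta f(u)\,du
+\frac1S\Bigl(\int_0^\eta\sqrt{f(u)}\,du\Bigr)^2 .
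\end{equation}
We will also use the elementary bounds
\begin{equation}\label{eq:elem}
d_{x'}\ge1/\hat S,\qquad\text{and}\qquad
1/\hat S\le1+q/S\quad\text{for }q\ge(1-S)_+ .
\end{equation}

\emph{Upper bound in (a).} Let $\rho=2+H_N/2$. Define recursively
\[
\tilde s_1=\frac{\hat S}\rho,\qquad q_j=\sum_{i\le j}(1-\tilde s_i),\qquad
\tilde s_{j+1}=\frac1{\rho(1+2q_j/S)} .
\]
Each $\tilde s_i$ is at most $1/\rho$. So $q_j\ge j(1-1/\rho)$, and
$\tilde s_{j+1}\le S/(2j(\rho-1))$. It follows that
$\sum_j\tilde s_j\le S(1+H_N/2)/(\rho-1)=S$, that is, $q_N\ge\eta$. Obtain $x$
by filling the servers in order, server $j$ up to the load $1-\tilde s_j$, until
all of $\eta$ is placed. For $q\le q_1$, we have $B_x(q)\le\rho q/\hat S$. For
$q>q_1$, by \eqref{eq:elem},
\[
B_x(q)\le\rho\Bigl(\frac{q_1}{\hat S}
+\int_{q_1}^q\Bigl(1+\frac{2u}S\Bigr)du\Bigr)
\le\rho\Bigl(q+\frac{q^2}S\Bigr).
\]
On the other hand, \eqref{eq:cs} and \eqref{eq:elem} give
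$B_{x'}(q)\ge\max\{q/\hat S,\ q+q^2/S\}$ for every $x'$. Hence
$B_x\le\rho B_{x'}$.

\emph{Lower bound in (a).} Let $S<1$, and suppose $C(x)\le\rho\,\OPT$ for all
populations. Letting the sensitivity of a mass $q$ tend to infinity shows that
$B_x(q)\le\rho\inf_{x'}B_{x'}(q)$. Take $q=k-S$, where $1\le k\le N$. Sharing
all, or nearly all, of the slack equally among $k$ servers shows that the
infimum is at most $k^2/S$.

Label the servers so that $s_1\ge\dots\ge s_N$. Each of the first $k-1$ carries
a load between $1-S$ and $1$. So at least $1-S$ of the best-served mass $k-S$
lies beyond them, and has delay at least $1/s_k$. Thus
\[
(1-S)\sum_{j\le k}\frac1{s_j}\le B_x(k-S)\le\frac\rho S\sum_{j\le k}(2j-1),
\qquad k=1,\dots,N .
\]
Let $h=\sum_{j\le N}1/(2j-1)$. Summation by parts against the decreasing weights
$(2j-1)^{-2}$, followed by the Cauchy--Schwarz inequality, gives
\[
\frac{\rho h}S\ge(1-S)\sum_j\frac1{(2j-1)^2s_j}\ge(1-S)\frac{h^2}S ,
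\]
as required.

\emph{Lower bound in (b).} Let $S<1$ and $N\ge2$. Every server always has load
above $1-S$, so Lemma~\ref{lem:hidden} applies. Write the largest slack in the
scheme's final load vector as $\alpha S$, where $1/N\le\alpha<1$. As
$M\to\infty$, we have $\OPT_{\mathsf B}\le(1+o(1))M(1-S)/S$. So the scheme's
ratio for $\mathsf B$ is at least $(1-o(1))/\mathbb E\alpha$, where the $o(1)$
term does not depend on the scheme.

For $\mathsf A$, we have $\OPT_{\mathsf A}=N^2/S-N$ and
\[
C_{\mathsf A}(x)=\sum_j\frac1{s_j}-N\ge\frac{N^2F(\alpha)}S-N,\qquad
F(\alpha)=\frac1{N^2}\Bigl(\frac1\alpha+\frac{(N-1)^2}{1-\alpha}\Bigr).
\]
On $[1/N,1)$, the function $F$ is convex, increasing and at least $1$. So the
ratio for $\mathsf A$ is at least $F(\mathbb E\alpha)$. At $\alpha=(N+1)/(2N)$,
both $1/\alpha$ and $F(\alpha)$ equal $2N/(N+1)$. Since one is decreasing and
the other increasing, the bound follows.

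\emph{Upper bound in (b).} If $N\le2$ or $S\ge N/2$, zero prices give everyone
the delay $N/S\le2/\hat S$, and we are done by \eqref{eq:elem}. So assume
$N\ge3$ and $S<N/2$, and fix $\epsilon>0$.

Consider prices $c$ under which all servers are used and have distinct delays.
Label the servers so that these delays are $d_1<\dots<d_N$, and put
\[
b_j=\frac{c_j-c_{j+1}}{d_{j+1}-d_j}\quad(j<N),\qquad
T=\sqrt{b_1}+\sum_{j=2}^{N-1}x_j\sqrt{b_j} .
\]
By \eqref{eq:wardrop}, sensitivities at server $j$ are at least $b_j$, and those
at server $j+1$ are at most $b_j$. Call such prices \emph{good} if
\begin{equation}\label{eq:good}
2<d_1<\frac{2+\epsilon}{\hat S},\qquad
d_{j+1}<(2+\epsilon)\Bigl(1+\frac T{S\sqrt{b_j}}\Bigr)\quad(j<N).
\end{equation}
Goodness can be checked from $c$ and $x(c)$ alone, and it is an open condition
on $c$ by Lemma~\ref{lem:prices}. The scheme runs through the rational price
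vectors and stops at the first good one. We must show that good prices have
cost at most $(2+\epsilon)\OPT$, and that they exist.

Let $c$ be good, let $x=x(c)$, and define
\[
W_1=\int_0^{x_1}\beta(u)\,du,\qquad W_2=\int_{x_1}^\eta\beta(u)\,du,\qquad
Y=\int_{x_1}^\eta\sqrt{\beta(u)}\,du .
\]
Then $T\le\sqrt{b_1}+Y$, and customers at server $j+1$ have
$\beta/\sqrt{b_j}\le\sqrt\beta$. So \eqref{eq:good} gives
\begin{equation}\label{eq:goodcost}
\frac{C(x)}{2+\epsilon}\le\frac{W_1}{\hat S}+W_2+\frac{\sqrt{b_1}\,Y+Y^2}S .
\end{equation}
To bound the optimum, write $\beta=(\beta-b_1)_++\min\{\beta,b_1\}$. Applying
$d_{x'}\ge1/\hat S$ to the first part and \eqref{eq:cs} to the second, we get
\[
\OPT\ge\frac{W_1-b_1x_1}{\hat S}+b_1x_1+W_2+\frac{(x_1\sqrt{b_1}+Y)^2}S .
\]
Now $x_1\ge(1-S)_+$, so $b_1x_1/\hat S\le b_1x_1+b_1x_1^2/S$ by \eqref{eq:elem}.
Also $2x_1>1$, because $d_1>2$. Hence $\OPT$ is at least the right side of
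\eqref{eq:goodcost}.

It remains to show that good prices exist. Our assumptions give
$(\hat S+N-1)/2>S$. We can therefore choose
$2<\gamma_1<\dots<\gamma_N<2+\epsilon$ such that
\[
s_1:=\min\Bigl\{\frac1{\gamma_1},\frac S2\Bigr\}\quad\text{satisfies}\quad
s_1+\sum_{j\ge2}\frac1{\gamma_j}>S .
\]
Let $\mathcal P$ be the compact convex set of vectors $b$ with
$\beta_{\max}\ge b_1\ge\dots\ge b_{N-1}\ge\beta_{\min}$. For $b\in\mathcal P$,
put
\[
s_{j+1}=\frac1{\gamma_{j+1}(1+K/\sqrt{b_j})}\qquad(j<N),
\]
where $K>0$ is the unique value for which $\sum_js_j=S$. These slacks depend
continuously on $b$. They satisfy $s_2>\dots>s_N$. Also $s_1>s_2$: if
$s_1=1/\gamma_1$ this follows from $s_2<1/\gamma_2$, and if $s_1=S/2$ it follows
from $N\ge3$.

Let $q_j=\sum_{i\le j}(1-s_i)$. The correspondence
$b\mapsto\prod_{j<N}[\beta(q_j+),\beta(q_j-)]$ has a closed graph, and its
values are non-empty convex subsets of $\mathcal P$. By Kakutani's theorem, it
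has a fixed point $b$. The prices \eqref{eq:prices} for this $b$ induce the
loads $x_j=1-s_j$. As $\gamma_{j+1}>2$, we have
$2Ks_{j+1}\le(1-s_{j+1})\sqrt{b_j}$. Summing over $j<N$, and using
$b_{j-1}\ge b_j$,
\[
KS\le2K(S-s_1)\le\sum_{j=1}^{N-1}\sqrt{b_j}-\sum_{j=2}^Ns_j\sqrt{b_{j-1}}
\le T .
\]
So $K\le T/S$. Together with $d_1=\max\{\gamma_1,2/S\}$, this shows that
\eqref{eq:good} holds, and the prices are good.
\end{IEEEproof}

\section{Summary and Discussion}
\label{sec:conclusion}

We asked how well parallel $M/M/1$ queues can be priced when the operator can
count customers but does not know how they value time. With $N$ servers and
arbitrary populations, the best worst-case factor is $(N/4)^{1/3}$, up to an
additive constant. It is achieved by adding reserves of slack to the classical
square-root rule. A bound $R$ on the spread replaces $N$ by $\min\{N,R\}$, up to
constant factors. For identical servers, experiments reduce the worst-case
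factor from about $\frac12\ln N$ to about $2$.

The assumptions matter in different ways. The load vectors of
Theorems~\ref{thm:upper} and~\ref{thm:spread} keep their guarantees, up to a
constant factor, for any delay functions that lie between fixed multiples of
$1/(\mu_j-x_j)$. This is because the cost of every allocation then changes by a
bounded factor. The lower bounds depend on the operator being confined to
admission prices under a fixed demand. An operator who could insert artificial
delays, sell priorities or turn customers away might be able to expose the
hidden customers of Lemma~\ref{lem:hidden}.

Our results concern the information contained in equilibrium loads, and not the
speed at which it can be extracted. The schemes we used search exhaustively and
observe equilibria exactly, and we have not bounded the number of experiments.
It would be useful to know how many are needed to reach the factor $2+\epsilon$
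for identical servers, particularly when the counts are noisy.

Finally, we have not determined the leading constant in
Theorem~\ref{thm:spread}, or the exact worst-case value of $\robs$ for a given
number of identical servers. Nor do we know how the loss grows from a constant
to a cube root as the ratio $\mu_1/\mu_N$ increases.

\end{document}
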